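# Why the Snapshot Should Not Be the Starting Point: A Polynomial Separation for VR-SGD with Momentum between Epochs

Claude

*Autonomous unpublished manuscript*

**Abstract.** VR-SGD differs from SVRG and Prox-SVRG in that the snapshot and the starting point of an epoch are different vectors. Yet its known complexity for strongly convex problems is no better than theirs. We ask whether separating the two vectors can provably save gradient evaluations, and show that it does once momentum is applied between epochs. If momentum moves only the starting point, unmodified VR-SGD epochs attain the optimal cost $\mathcal O(n+\sqrt{n\kappa})$, without restarts and under quadratic growth alone. If the snapshot is tied to the starting point, every fixed linear extrapolation rule diverges in expectation at learning rates above $C/(L\sqrt m)$, where $m$ is the epoch length. This happens in one dimension, with strongly convex components. For a family of tied schemes containing the heavy-ball, Nesterov and Katyusha X updates, the best cost over all parameter choices is $\Theta(n+\min\{\kappa,n^{3/4}\sqrt\kappa\})$. Tying the two vectors therefore loses a factor of up to $n^{1/4}$.

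## 1 Introduction

This paper concerns the composite finite-sum problem
$$\min_{x\in\mathbb R^d}F(x)=f(x)+g(x),\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1}$$
with convex $L$-smooth components $f_i$ and a convex regularizer $g$. We write $\kappa=L/\mu$, where $\mu$ is the strong convexity or quadratic growth constant of $F$.

### 1.1 Snapshot and Starting Points

An *epoch* with snapshot $y$, starting point $x_0$, length $m$ and learning rate $\eta$ performs the steps
$$x_{k+1}=\mathrm{Prox}^g_\eta(x_k-\eta\widetilde\nabla_k),\qquad \widetilde\nabla_k=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(y)+\nabla f(y), \tag{2}$$
for $k=0,\dots,m-1$, with independent uniform indices $i_k$. It uses $\Theta(n+m)$ gradients and returns the last iterate $x_m$ and the average $\widetilde x=\frac1m\sum_{k=1}^mx_k$. A superscript $s$ denotes the epoch.

SVRG [1] and Prox-SVRG [2] always have $x_0^s=y^s$. We call such methods *tied*. VR-SGD, proposed by Shang et al. [3], is *untied*: it sets $y^{s+1}=\widetilde x^s$ and $x_0^{s+1}=x_m^s$. The experiments in [3] favor this choice, but the stated complexity, $\mathcal O((n+\kappa)\log(1/\epsilon))$, is that of Prox-SVRG. This raises our question: *with the epoch (2) left unchanged, can an untied method achieve a complexity that its tied counterparts cannot?*

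### 1.2 Momentum between Epochs

The simplest way to accelerate (2) is to add one momentum step after each epoch. Katyusha X [4] does so with tied epochs and needs $\mathcal O((n+n^{3/4}\sqrt\kappa)\log(1/\epsilon))$ gradients. It was designed for non-convex components, and the factor $n^{3/4}$ is known to be necessary when only average smoothness is assumed [5]. For convex $L$-smooth components the optimal factor is $n^{1/2}$ [6, 7]. To our knowledge, it was not known whether tied momentum reaches this factor after retuning.

### 1.3 Our Contributions

- Applying momentum only to the starting point of VR-SGD gives the optimal order. No restart, weighted average or unique minimizer is needed (Theorem 1).
- Every fixed tied rule that extrapolates, with any finite memory, is unstable above a learning rate of order $1/(L\sqrt m)$ (Theorem 2).
- Our main result is the exact order of the best tied scheme with a memory of two epochs and nonnegative gains, when all parameters may be tuned to $n$, $L$ and $\mu$ (Theorems 3 and 4). These schemes gain nothing in order over Prox-SVRG until $\kappa>n^{3/2}$.

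**Table 1.** Gradients per unit of $\log(1/\epsilon)$ for convex components.

| Method | Tied | Cost |
|---|---|---|
| Prox-SVRG [2] | yes | $\mathcal O(n+\kappa)$ |
| Katyusha X [4] | yes | $\mathcal O(n+n^{3/4}\sqrt\kappa)$ |
| Best scheme in Definition 2 (Theorem 4) | yes | $\Theta(n+\min\{\kappa,n^{3/4}\sqrt\kappa\})$ |
| Algorithm 1 (Theorem 1) | no | $\mathcal O(n+\sqrt{n\kappa})$ |

## 2 Preliminary and Related Work

Norms are Euclidean, $x_-=\max\{-x,0\}$, and $F^*=\min F$. We abbreviate
$$h=\eta m,\qquad A=\eta L\sqrt m .$$

### 2.1 Basic Assumptions

**Assumption 1 (Smoothness).** Each $f_i$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, closed and convex.

**Assumption 2 (Quadratic growth).** The set $X^*$ of minimizers is nonempty, and $F(x)-F^*\ge\frac\mu2\mathrm{dist}(x,X^*)^2$ for all $x$.

Our upper bounds use only these assumptions. Our lower bounds hold on the smaller class $\mathcal P(n,L,\mu)$, in which $g\equiv0$ and every $f_i$ is $L$-smooth and $\mu$-strongly convex.

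**Definition 1 (Cost).** For a method with fixed parameters, let $\rho$ be the supremum of
$$\limsup_{S\to\infty}\big(\mathbb E[F(\widetilde x^S)]-F^*\big)^{1/S}$$
over all problems in $\mathcal P(n,L,\mu)$ and all initial points. The *cost* is $\mathcal C=(n+m)/(1-\rho)$, with $\mathcal C=\infty$ if $\rho\ge1$.

An error bound of order $e^{-(n+m)S/\mathcal T}$ implies $\mathcal C\le n+m+\mathcal T$. Thus $\mathcal C$ is the usual factor in front of $\log(1/\epsilon)$, counted as at least one epoch.

### 2.2 Related Work

Untied epochs also appear in SVRG++ [8] and Free-SVRG [9], and they are known to be useful for acceleration. Katyusha [6], DASVRDA [10], MiG [11] and Algorithm 3 of [3] are all untied. The authors of MiG remark that starting from the snapshot makes their complexity non-accelerated. RECAPP [12] identifies the difference between the two vectors as the key to its subproblem solver. These works give upper bounds for untied methods. We supply the lower bound for tied ones.

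Momentum can fail for stochastic gradients without variance reduction [13, 14, 15]. Recent work also studies the stability of outer Nesterov momentum in quadratic and linearized models [16]. Our instability is caused by the control variate and is absent on each quadratic piece of our example. A one-dimensional piecewise quadratic counterexample for the deterministic heavy-ball method appears in [17]. Measuring a stationary method by its asymptotic rate follows [18].

## 3 Momentum with Untied and Tied Epochs

### 3.1 Moving Only the Starting Point

> **Algorithm 1: VR-SGD with momentum on the starting point**
>
> **Input:** $m$, $\eta$, $w\in(0,1]$, and $x_0^1=\widetilde x^0\in\mathrm{dom}\,g$.
>
> For $s=1,\dots,S$:
> 1. Run (2) from $x_0^s$ with snapshot $y^s=\widetilde x^{s-1}$.
> 2. Set $x_0^{s+1}=x_m^s+(1-w)(\widetilde x^s-\widetilde x^{s-1})$.
>
> **Output:** $\widetilde x^S$.

The choice $w=1$ is VR-SGD. For $g\equiv0$ the iteration is not new: it is Algorithm 3 of [3] with Option II and constant weight, after eliminating the auxiliary variable. For non-smooth $g$, Algorithm 1 keeps the ordinary proximal step (2).

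### 3.2 Moving Both Points

**Definition 2 (Tied momentum scheme).** The parameters are $m\ge1$, $0<\eta\le2/L$, $\beta\in[0,1]$, and gains $p_1,p_2,q_1,q_2\ge0$. Epoch $s$ runs (2) with $x_0^s=y^s$, and then
$$y^{s+1}=y^s+\beta(y^s-y^{s-1})+P^s+Q^s-Q^{s-1}, \tag{3}$$
where
$$P^s=p_1(\widetilde x^s-y^s)+p_2(x_m^s-y^s),\qquad Q^s=q_1(\widetilde x^s-y^s)+q_2(x_m^s-y^s).$$
Initially $y^0=y^1$ and $Q^0=0$. We put $p=p_1+p_2$ and $q=q_1+q_2$.

The family contains the following methods, where unlisted gains are zero.

- SVRG and Prox-SVRG have $\beta=0$, with $p_2=1$ and $p_1=1$ respectively.
- Heavy-ball momentum has arbitrary $p_1,p_2$ and $q=0$.
- Nesterov momentum has $p_i=1$ and $q_i=\beta$ for one $i$.
- Katyusha X$^{\rm s}$ with parameter $\tau$ has $q_2=\beta=\frac{1-\tau}{1+\tau}$ and $p_2=\frac{1/2+\tau}{1+\tau}$. We mean the fixed-length version recommended for practice in [4]. The analysis there uses a geometric epoch length.
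- Algorithm 1 with its snapshot moved to the starting point has $p_2=1$ and $q_1=\beta=1-w$.

## 4 Algorithm Analysis

All proofs are in the appendices.

### 4.1 Convergence Properties: Untied Epochs

**Theorem 1 (Untied momentum).** Suppose Assumptions 1 and 2 hold, $\eta\le1/(3L)$, and $0<w\le\min\{1/2,\sqrt{\mu h}\}$. Then Algorithm 1 satisfies
$$\mathbb E[F(\widetilde x^S)]-F^*\le9e^{-wS/38}\,[F(\widetilde x^0)-F^*].$$
With $m=2n$, $\eta=1/(3L)$ and the largest admissible $w$, its cost is $\mathcal O(n+\sqrt{n\kappa})$.

This order is known for other methods. However, MiG obtains it through either a weighted average and a strongly convex $g$, or restarts [11], and RECAPP uses restarts [12]. Theorem 1 uses neither device, so Algorithm 1 can be compared directly with (3). For deterministic constant momentum under quadratic growth, see [19].

### 4.2 Divergence Properties: Tied Epochs

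For even $n$ and $0<\lambda\le L/4$, consider the scalar problem
$$f_i(x)=\frac\lambda2x^2+\big(1+(-1)^i\big)\frac L8x_-^2,\qquad g\equiv0. \tag{4}$$
It belongs to $\mathcal P(n,L,\lambda)$, and every component is minimized at $0$. We say that a method *diverges* on (4) if, started from $-1$, it satisfies $\limsup_S(\mathbb E F(\widetilde x^S))^{1/S}>1$.

We first allow arbitrary memory and signs. Let $z^s$ be $x_m^s$ for all $s$, or $\widetilde x^s$ for all $s$, and consider
$$x_0^{s+1}=y^{s+1}=\sum_{j=0}^K(\alpha_jy^{s-j}+\gamma_jz^{s-j}),\qquad\gamma_0\ne0. \tag{5}$$
All vectors with nonpositive index equal $y^1$. Put $\alpha(\zeta)=\sum_j\alpha_j\zeta^j$ and $\gamma(\zeta)=\sum_j\gamma_j\zeta^j$. After the earlier snapshots are eliminated, $y^{s+1}$ gives $z^{s-j}$ the weight $\omega_j$, where
$$\sum_{j\ge0}\omega_j\zeta^j=\frac{\gamma(\zeta)}{1-\zeta\alpha(\zeta)}.$$
The rule *extrapolates* if some $\omega_j$ is negative.

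**Theorem 2 (Fixed rules).** For every extrapolating rule (5) there is a constant $C$, depending only on its coefficients, with the following property. For all even $n$, all $m$, and $C/(L\sqrt m)\le\eta\le2/L$, the method diverges on (4) for some $\lambda\ge L/(4m)$.

Nesterov momentum has $\omega_1=-\beta$, so every $\beta>0$ is covered. Katyusha X$^{\rm s}$ has $\omega_1=(\tau^2-\frac14)/(1+\tau)^2$, so every $\tau<1/2$ is covered. At $\tau=1/2$ it reduces to SVRG.

The mechanism is as follows. A snapshot that overshoots to $-\delta$ injects noise of order $L\delta$ throughout the epoch, even after the iterates have left the steep half-line. This moves the iterates a distance of order $A\delta$. Momentum then produces a larger overshoot.

Theorem 2 does not yield a complexity bound, because coefficients may be tuned to $n$ and $\kappa$. For example, a small $p$ could damp the noise. The next result is uniform in the coefficients.

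**Theorem 3 (Tuned rules).** There is an absolute constant $\varepsilon\in(0,1/64]$ such that the following holds for even $n$. If a scheme in Definition 2 satisfies
$$p+q\le16,\qquad1-\beta\le\varepsilon p,\qquad pA\ge1/\varepsilon,$$
then it diverges on (4) for some $\lambda\in[\varepsilon p/h,\,36\varepsilon p/h]$.

In particular, for small $w$, large $m$ and $\eta=1/(3L)$, moving the snapshot of Algorithm 1 to its starting point makes the method diverge.

### 4.3 Complexity Analysis

**Theorem 4 (Exact order of tied momentum).** For all even $n$ and $\kappa\ge1$, the infimum of the cost over the schemes in Definition 2 is
$$\Theta\big(n+\min\{\kappa,\;n^{3/4}\sqrt\kappa\}\big),$$
with absolute constants.

Together with Theorem 1, this answers our question.

**Corollary 1 (Separation).** For even $n$ and $\kappa\ge n$, every scheme in Definition 2 costs at least $\Omega(\min\{\sqrt{\kappa/n},\,n^{1/4}\})$ times as much as Algorithm 1 with the parameters of Theorem 1.

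## 5 Conclusions

Separating the snapshot from the starting point gives a polynomial gain when momentum is applied between epochs. The exponent $3/4$ of Katyusha X cannot be lowered by retuning within Definition 2, even for strongly convex components in one dimension.

The lower bounds concern expected error and time-invariant linear rules around the unmodified epoch (2). They do not cover adaptive restarts or changes to the inner problem, such as the proximal term of Catalyst [20]. We have not optimized the constants, and the constant in our lower bound is very small. Extending Theorem 4 to the full generality of (5) remains open.

## Appendix A: Proof of Theorem 1

Within an epoch, let $\mathbb E_k$ denote expectation over $i_k$, and put
$$F_k(u)=f(x_k)+\langle\nabla f(x_k),u-x_k\rangle+g(u),\qquad V_k=\mathbb E_k\|\widetilde\nabla_k-\nabla f(x_k)\|^2.$$
The function $F_k$ is convex and $F_k\le F$. Smoothness gives $V_k\le L^2\|x_k-y\|^2$. For $y\in\mathrm{dom}\,g$ we also use the variance bounds of [6] and [2], respectively:
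$$V_k\le2L[F(y)-F_k(y)],\qquad V_k\le4L[F(x_k)+F(y)-2F^*]. \tag{6}$$

We need two lemmas, of which the first is standard.

**Lemma 1 (One step).** If $\eta\le1/(3L)$ and $u\in\mathrm{dom}\,g$ is determined before $i_k$ is drawn, then
$$\mathbb E_k\Big[F(x_{k+1})+\frac{\|x_{k+1}-u\|^2}{2\eta}\Big]\le F_k(u)+\frac{3\eta}4V_k+\frac{\|x_k-u\|^2}{2\eta}.$$

*Proof.* Let $M(x)=f(x_k)+\langle\widetilde\nabla_k,x-x_k\rangle+g(x)+\|x-x_k\|^2/(2\eta)$. Smoothness and Young's inequality give
$$F(x_{k+1})\le M(x_{k+1})+\frac{\eta}{2(1-\eta L)}\|\widetilde\nabla_k-\nabla f(x_k)\|^2.$$
Since $x_{k+1}$ minimizes the $(1/\eta)$-strongly convex function $M$, we have $M(x_{k+1})\le M(u)-\|x_{k+1}-u\|^2/(2\eta)$. Take expectations. ∎

Define $\Delta_0=F(\widetilde x^0)-F^*$ and $\Delta_s=\frac1m\sum_{k=1}^mF(x_k^s)-F^*$, so that $\Delta_s\ge F(\widetilde x^s)-F^*$. Let $\mathbb E^s$ denote expectation conditional on the epochs before $s$. The next proof uses a tail-sum argument in the spirit of [21].

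**Lemma 2 (Constant momentum).** Suppose Assumption 2 holds. Let $x_0^1=\widetilde x^0$ and
$$x_0^{s+1}=z^s+(1-w)(\widetilde x^s-\widetilde x^{s-1}),\qquad 0<w\le\min\{1/2,\sqrt{\mu H}\}.$$
Suppose there are a constant $c$ and random variables $R_s\ge0$ such that
$$\mathbb E^s\Big[\Delta_s+R_s+\frac{\|z^s-u\|^2}{2H}\Big]\le(1-w')\Delta_{s-1}+\frac{\|x_0^s-u\|^2}{2H} \tag{7}$$
for all $u=(1-w')\widetilde x^{s-1}+w'x^*$ with $x^*\in X^*$ and $w'\in\{0,w\}$, and
$$\mathbb E^s\frac{\|z^s-\widetilde x^s\|^2}{2H}\le c\,\mathbb E^s[\Delta_s+R_s+\Delta_{s-1}]. \tag{8}$$
Then $\mathbb E\Delta_S\le9e^{-wS/(12c+14)}\Delta_0$.

*Proof.* Put $v_s=x_0^{s+1}-\widetilde x^s$ and
$$\Psi_s=\Delta_s+\frac{\|v_s\|^2}{2H},\qquad\Phi_s=\Delta_s+\frac{\|v_s+w(\widetilde x^s-x^*)\|^2}{2H}.$$
Fix $t$, and let $x^*$ be the projection of $\widetilde x^t$ onto $X^*$. Quadratic growth and $w^2\le\mu H$ give $\Phi_t\le3\Psi_t$. For $s>t$, inequality (7) with $w'=w$ reads $\mathbb E^s[\Phi_s+R_s]\le\Phi_{s-1}-w\Delta_{s-1}$. Hence
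$$w\sum_{s\ge t}\mathbb E\Delta_s+\sum_{s>t}\mathbb ER_s\le3\mathbb E\Psi_t,\qquad\mathbb E\Delta_S\le3\mathbb E\Psi_t\quad(S\ge t). \tag{9}$$

Next, $v_s=(1-w)(z^s-\widetilde x^{s-1})+w(z^s-\widetilde x^s)$. Convexity, (7) with $w'=0$, and (8) give
$$\mathbb E^s\Psi_s\le(1-w)\Psi_{s-1}+w(c+1)\mathbb E^s[\Delta_s+R_s+\Delta_{s-1}].$$
Sum this over $s>t$ and use (9). With $K=6c+7$, we obtain
$$G_t:=\sum_{s\ge t}\mathbb E\Psi_s\le\frac Kw\mathbb E\Psi_t.$$
Thus $G_{t+1}\le(1-w/K)G_t$, and $G_t\le(K/w)e^{-wt/K}\Delta_0$.

Let $\chi=wS/(2K)$. Averaging the second bound in (9) over $\lceil S/2\rceil\le t\le S$ gives $\mathbb E\Delta_S\le(3/\chi)e^{-\chi}\Delta_0$. This proves the claim for $\chi\ge1$. For $\chi<1$, use $\mathbb E\Delta_S\le3\Delta_0$. ∎

**Proof of Theorem 1.** We verify Lemma 2 with $z^s=x_m^s$, $H=h$, $R_s=0$ and $c=2$. Here $y=\widetilde x^{s-1}$. For $w'\le1/2$, the first bound in (6) gives
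$$F_k(u)+\tfrac{3\eta}4V_k\le(1-w')F_k(y)+w'F^*+\tfrac12[F(y)-F_k(y)]\le(1-w')F(y)+w'F^*.$$
Averaging Lemma 1 over $k$ proves (7).

For $1\le j\le m$, sum Lemma 1 over $j\le k<m$ with $u=x_j$. The second bound in (6) yields
$$\mathbb E^s\frac{\|x_m-x_j\|^2}{2h}\le\mathbb E^s[F(x_j)-F^*+\Delta_s]+\Delta_{s-1}.$$
Averaging over $j$ and using convexity proves (8). ∎

## Appendix B: Proof of Theorem 2

Let $\eta\le2/L$ and $r=1-\eta\lambda\in[1/2,1)$. For $z=x_m$ define the *multiplier* $u=r^m$. For $z=\widetilde x$ define $u=\frac1m\sum_{k=1}^mr^k$.

**Lemma 3 (One tied epoch on (4)).** If $y\ge0$, then $x_k=r^ky$ and $z=uy$. If $y=-\delta<0$, then
$$x_{k+1}=rx_k+\tfrac{\eta L\delta}4\xi_k+\tfrac{\eta L}4(1-\xi_k)(x_k)_-, \tag{10}$$
where the $\xi_k$ are independent uniform signs. In this case $z-uy\ge uA\delta/14$ with probability at least $3/32$. Consequently, if $A\ge28$, there is $c'>0$ independent of $s$ such that
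$$\mathbb EF(\widetilde x^s)\ge c'\,\mathbb E(y^s_-)^2. \tag{11}$$

*Proof.* The recursions follow by substitution, with $\xi_k=-(-1)^{i_k}$. The last term of (10) is nonnegative, so
$$z-uy\ge\tfrac{\eta L\delta}4W,\qquad W=\sum_{k=0}^{m-1}c_k\xi_k.$$
Here $c_k=r^{m-1-k}$ for the last iterate and $c_k=\frac1m\sum_{i=0}^{m-1-k}r^i$ for the average. In both cases $c_k\ge u(m-k)/m$, and hence $\mathbb EW^2\ge u^2m/3$.

Since $\mathbb EW^4\le3(\mathbb EW^2)^2$, symmetry and the Paley–Zygmund inequality give $W\ge\frac12\sqrt{\mathbb EW^2}$ with probability at least $3/32$. This proves the probability bound. For $z=\widetilde x$ and $A\ge28$, this event implies $\widetilde x\ge u\delta$, which gives (11). ∎

**Proof of Theorem 2.** Write $z^s=uy^s+e^s$, so that $e^s=0$ whenever $y^s\ge0$. The contribution of $e^s$ to $y^{s+1+j}$ is $T_j(u)e^s$, where
$$\sum_{j\ge0}T_j(u)\zeta^j=\frac{\gamma(\zeta)}{1-\zeta\alpha(\zeta)-u\zeta\gamma(\zeta)}.$$
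Each $T_j$ is a polynomial in $u$ with constant term $\omega_j$ and leading coefficient $\gamma_0^{j+1}\ne0$. We can therefore fix $u\in(0,1/2)$ and $J$, depending only on the rule, such that $T_0,\dots,T_{J-1}>0>T_J$.

The multiplier is continuous in $\lambda$ and lies between $1-\lambda h$ and $1/(\lambda h)$. Since $Lh\ge A\ge C$, for large $C$ some $\lambda\le L/4$ has multiplier $u$. It satisfies $\lambda\ge1/(2h)\ge L/(4m)$.

Let $M_s$ be the largest absolute value among $y^s,\dots,y^{s-K},z^{s-1},\dots,z^{s-K}$. By linearity, there is a constant $C_0$ depending only on the rule such that, for $j\le J$,
$$|y^{s+1+j}-T_je^s|\le C_0M_s,\qquad M_{s+1+j}\le C_0(|e^s|+M_s),$$
provided $y^{s+1},\dots,y^{s+j}\ge0$.

Put $\Lambda=\max\{1,2(C_0+1)/|T_J|\}$. Call epoch $s$ *active* if $y^s=-\delta<0$ and $M_s\le\Lambda\delta$. Epoch 1 is active. At an active epoch, $e^s\ge uA\delta/14$ with conditional probability at least $3/32$. For large $C$, this event implies
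$$C_0M_s\le\tfrac12\min\{1,|T_0|,\dots,|T_J|\}\,e^s.$$
Then $y^{s+1},\dots,y^{s+J}$ are positive, and epoch $s+J+1$ is active with $y^{s+J+1}\le-|T_J|e^s/2\le-4\delta$.

It follows that $\mathbb E(y_-^{1+k(J+1)})^2\ge(16\cdot3/32)^k=(3/2)^k$. Now apply (11). ∎

## Appendix C: Proof of Theorem 3

For $0<\lambda\le L/4$, put $t=\lambda h$, $\phi_1=1-\frac1m\sum_{k=1}^mr^k$ and $\phi_2=1-r^m$. Since $\frac k{2m}\min\{t,1\}\le1-r^k\le t$, we have
$$\tfrac14\min\{t,1\}\le\phi_i\le t. \tag{12}$$
Let $a=p_1\phi_1+p_2\phi_2$ and $b=q_1\phi_1+q_2\phi_2$. When $y^s\ge0$, we have $P^s=-ay^s$ and $Q^s=-by^s$. A run of nonnegative snapshots therefore follows
$$X_{j+1}=(1+\beta-a-b)X_j-(\beta-b)X_{j-1}. \tag{13}$$
Its characteristic roots $\zeta_1,\zeta_2$ satisfy
$$(1-\zeta_1)(1-\zeta_2)=a,\qquad(1-\zeta_1)+(1-\zeta_2)=1-\beta+a+b. \tag{14}$$

For the rest of this appendix, assume the hypotheses of Theorem 3 and let $t\in[\varepsilon p,36\varepsilon p]$. The symbols $O$ and $\asymp$ hide absolute constants independent of $\varepsilon$, and $\varepsilon$ is sufficiently small. Since $2\sqrt m\ge A\ge1/(16\varepsilon)$, both $m$ and $A$ are large. Also $\lambda=tL/(A\sqrt m)\le L/4$ and $r^m\ge1-t\ge1/2$.

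By (12), $a\asymp\varepsilon p^2$ and $1-\beta+a+b=O(\varepsilon p)$. So (14) shows that the roots are non-real. Write them as $\sigma e^{\pm i\theta}$ with $0<\theta<\pi$. From $\sigma^2=\beta-b$ and $a=(1-\sigma)^2+4\sigma\sin^2(\theta/2)$ we get
$$0\le1-\sigma=O(\varepsilon p),\qquad\theta=(1+O(\varepsilon))\sqrt a\asymp\sqrt\varepsilon\,p.$$
Set $J=\lfloor\pi/\theta\rfloor+2$. Then $\sigma^J\ge1/2$.

Every real solution of (13) has the form $X_j=R\sigma^j\sin(j\theta+\psi)$ with $R\ge0$. The amplitude $\|X\|=R$ is a norm on the space of solutions. Since $(J-1)\theta>\pi$, every solution has $X_j\le0$ for some $1\le j\le J$.

Let $X^{P,Q}$ be the solution with $X_0=Q/\sigma^2$ and $X_1=P+Q$. By (3), adding $(P,Q)$ to $(P^s,Q^s)$ adds $X_j^{P,Q}$ to $y^{s+j}$, as long as the intervening snapshots remain nonnegative. Its amplitude and phase satisfy
$$R\sin\psi=\frac Q{\sigma^2},\qquad R\cos\psi=\frac{\sigma P+(\sigma-\cos\theta)Q}{\sigma^2\sin\theta}. \tag{15}$$
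Here $\sigma-\cos\theta=O(\varepsilon p)$, so $\|X^{P,Q}\|=O(|P|/\theta+|Q|)$.

The difficulty is that the next negative snapshot might be very close to zero. The following three lemmas exclude this with constant probability. Put
$$N=\lfloor m/4\rfloor,\qquad\chi=\frac{2N+1}m\in[\tfrac13,1],\qquad T=X^{\chi p_1+2p_2,\;\chi q_1+2q_2}.$$

**Lemma 4 (Choice of curvature).** For some $t\in[\varepsilon p,36\varepsilon p]$,
$$\min_{1\le j\le J}|T_j|\ge\tau:=\theta\|T\|/8\asymp p.$$

*Proof.* For $T$, formula (15) gives $R\cos\psi\asymp p/\theta\asymp\varepsilon^{-1/2}$ and $0\le R\sin\psi=O(1)$. Thus $\psi\in[0,\pi/4]$ and $\tau\asymp p$.

The number $j_0=(\pi-\psi)/\theta$ is continuous in $t$. At the left endpoint, $a\le\varepsilon p^2$ gives $j_0\ge2/(\sqrt\varepsilon p)$. At the right endpoint, $a\ge9\varepsilon p^2$ gives $j_0\le1.2/(\sqrt\varepsilon p)$. These bounds differ by more than 1, so some $t$ makes $j_0$ a half-integer.

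For this $t$ and $1\le j\le J$, the angle $j\theta+\psi$ lies in $[\theta,3\pi/2]$ at distance at least $\theta/2$ from $\pi$. Hence $|T_j|\ge\frac12\|T\|\sin(\theta/2)\ge\tau$. ∎

Fix this $t$, and thereby $\lambda$.

**Lemma 5 (Near-zero crossings).** Let $X$ be any solution of (13), and let $0<\nu\le M\tau$. The set
$$\mathcal B=\{z\in[-M,M]:\ |X_j+zT_j|\le\nu\text{ for some }1\le j\le J\}$$
is a union of at most $J$ intervals and has measure at most $24\sqrt{M\nu/\tau}$.

*Proof.* Let $\Lambda=\sqrt{M\tau/\nu}\ge1$ and $I_j=\{z:|X_j+zT_j|\le\nu\}$. Let $I_j'$ be the concentric dilation of $I_j$ by $\Lambda$. Its length is at most $2\Lambda\nu/\tau=2M/\Lambda$.

Split $\{1,\dots,J\}$ into three blocks, each of diameter at most $\pi/(2\theta)$. For distinct $i,j$ in one block and any $\psi$,
$$|\sin(i\theta+\psi)|+|\sin(j\theta+\psi)|\ge|\sin((j-i)\theta)|\ge\theta/2.$$
Together with $\sigma^J\ge1/2$, this shows
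$$I_i'\cap I_j'\subseteq\mathcal K:=\{z:\|X+zT\|\le8\Lambda\nu/\theta\}.$$
By the triangle inequality, $\mathcal K$ has diameter at most $16\Lambda\nu/(\theta\|T\|)=2M/\Lambda$.

The intervals $I_j'$ that meet $\mathcal K$ therefore cover a set of measure at most $6M/\Lambda$. Within a block, the remaining $I_j'$ are disjoint, and those meeting $[-M,M]$ lie in $[-3M,3M]$. The corresponding $I_j$ have total length at most $6M/\Lambda$ per block. Adding the four contributions gives $24M/\Lambda$. ∎

**Lemma 6 (Growth).** There is $\pi_0>0$, independent of $\varepsilon$ and of the parameters, with the following property. Given any history with $y^s=-\delta<0$, with probability at least $\pi_0$ we have $y^{s+j}\le-\delta/\sqrt\varepsilon$ for some $1\le j\le J$.

*Proof.* Let $\Gamma=\eta L\delta/4$, so that $\Gamma\sqrt m=A\delta/4\ge\delta$. Let $m_0=m-2N\ge m/2$.

*Leaving the steep region.* By (10), $x_{m_0}\ge-\delta+\Gamma\sum_{k<m_0}r^{m_0-1-k}\xi_k$. The weights lie in $[1/2,1]$. By the Berry–Esseen theorem, the distribution function of the normalized sum is within $O(m^{-1/2})$ of the standard normal one. Hence $x_{m_0}\ge20\Gamma\sqrt m$ with probability at least an absolute constant $2\pi_0$. Condition on any first $m_0$ signs for which this holds.

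Let $\hat x_k=x_k$ for $k\le m_0$, and continue $\hat x$ by (10) without its last term. For $k\ge m_0$, the process $r^{m_0-k}\hat x_k$ is a martingale with variance at most $2\Gamma^2m$. By Kolmogorov's inequality, it stays positive except with probability $0.01$. When it stays positive, $\hat x=x$.

*Isolating one random direction.* The average and last iterate of $\hat x$ are affine in the remaining signs. Replacing $r$ by $1$ changes each coefficient of a sign by at most $\Gamma t$. Up to constants fixed by the conditioning, these two quantities therefore equal
$$\Gamma\Big(\sum_{k\ge m_0}\frac{m-k}m\xi_k+e_1\Big)\quad\text{and}\quad\Gamma\Big(\sum_{k\ge m_0}\xi_k+e_2\Big),$$
where $\mathbb Ee_i^2\le mt^2$. Except with probability $0.02$, both $|e_i|\le10t\sqrt m$.

Pair the last $2N$ indices so that $(m-k)+(m-k')=2N+1$. Let $\mathcal H$ be the $\sigma$-field generated by the differences $\xi_k-\xi_{k'}$, and put $Z=\frac12\sum_{k\ge m_0}\xi_k$. The second sum above is $2Z$. The first is $\chi Z$ plus an $\mathcal H$-measurable term.

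Given $\mathcal H$, the variable $Z$ is a sum of $N'$ independent signs, where $N'$ counts the pairs whose signs agree. Except with probability $0.02$, we have $N'\ge N/4$ and $|Z|\le10\sqrt m$. When $N'\ge N/4$, each value of $Z$ has conditional probability $O(m^{-1/2})$.

*The next crossing.* Let $Y_j$ be the value of $y^{s+j}$ obtained by using $\hat x$ in epoch $s$ and the formulas $P=-ay$, $Q=-by$ in later epochs. Then $Y$ solves (13), and
$$Y=\Gamma(X+ZT+E).$$
Here $X$ is an $\mathcal H$-measurable solution and $E=X^{p_1e_1+p_2e_2,\;q_1e_1+q_2e_2}$. When both $|e_i|\le10t\sqrt m$, formula (15) gives $\|E\|\le C_1p\sqrt{\varepsilon m}$ for an absolute constant $C_1$.

Apply Lemma 5 with $M=10\sqrt m$ and $\nu=(C_1+4)p\sqrt{\varepsilon m}$. The set $\mathcal B$ is $\mathcal H$-measurable and has measure $O(\varepsilon^{1/4}\sqrt m)$. Since $1/p\le\varepsilon A\le2\varepsilon\sqrt m$, we also have $J=O(\sqrt{\varepsilon m})$. Thus $\mathcal B$ contains $O(\varepsilon^{1/4}\sqrt m)$ integers, and
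$$\Pr(Z\in\mathcal B,\ N'\ge N/4)=O(\varepsilon^{1/4}).$$

With conditional probability at least $1/2$, none of the exceptional events occurs. Then $\hat x=x$ and
$$|Y_j|\ge4\Gamma p\sqrt{\varepsilon m}=\sqrt\varepsilon\,pA\delta\ge\delta/\sqrt\varepsilon\qquad(1\le j\le J).$$
Some $Y_j$ in this range is nonpositive. The true snapshots agree with $Y$ up to and including the first such index, which proves the lemma. ∎

**Proof of Theorem 3.** Start from $y^1=-1$ and apply Lemma 6 $k$ times in succession. With probability at least $\pi_0^k$, some $s\le1+kJ$ has $y^s\le-\varepsilon^{-k/2}$. Taking $\varepsilon\le\pi_0/2$ gives
$$\sum_{s\le1+kJ}\mathbb E(y_-^s)^2\ge2^k.$$
By (11), $\limsup_S(\mathbb EF(\widetilde x^S))^{1/S}\ge2^{1/J}>1$. ∎

## Appendix D: Proof of Theorem 4

**Lower bound.** We always have $\mathcal C\ge n$, so assume $\kappa\ge4$ and $\rho<1$. Note that $\mathcal C\ge(n+m)/(2(1-\sqrt\rho))$.

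Run the scheme from $y^1=1$ on the identical components $f_i(x)=\lambda x^2/2$, where $\mu\le\lambda\le L/4$. Then $\widetilde x^s$ is a fixed nonzero multiple of $y^s$. The snapshots follow (13) with $y^2=1-a-b$, so
$$\sum_{s\ge0}y^{s+1}\zeta^{-s}=\frac{\zeta(\zeta-\beta)}{(\zeta-\zeta_1)(\zeta-\zeta_2)}.$$
All poles of this function have modulus at most $\sqrt\rho$. There are two possibilities.

If $\beta$ is a root, the other root is $1-a-b$, and $|1-a-b|\le\sqrt\rho$. Otherwise both roots have modulus at most $\sqrt\rho$. In that case (14) shows that the smaller of $|1-\zeta_1|$ and $|1-\zeta_2|$ is at most $\min\{\sqrt a,2a/(1-\beta)\}$, where the second entry is omitted if $\beta=1$. In either case,
$$a+b\le4,\qquad1-\sqrt\rho\le\max\Big\{a+b,\ \min\Big\{\sqrt a,\frac{2a}{1-\beta}\Big\}\Big\}. \tag{16}$$

At $\lambda=L/4$, the first inequality and (12) give
$$(p+q)Lh\le\max\{64,16Lh\}\le64m. \tag{17}$$
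At $\lambda=\mu$ we therefore have $a+b\le64m/\kappa$. If $1-\sqrt\rho\le64m/\kappa$, then $\mathcal C\ge\kappa/128$ and we are done. Otherwise (16) gives
$$1-\sqrt\rho\le\min\Big\{\sqrt{p\mu h},\ \frac{2p\mu h}{1-\beta}\Big\}.$$
Let $\varepsilon$ be the constant of Theorem 3, and recall that $\mu h\le2m/\kappa$.

1. If $pLh\le\sqrt m/\varepsilon$, then $\mathcal C\ge\frac12(n+m)m^{-1/4}\sqrt{\varepsilon\kappa}\ge\frac12n^{3/4}\sqrt{\varepsilon\kappa}$.
2. If $1-\beta>\varepsilon p$, then $1-\sqrt\rho\le2\mu h/\varepsilon$, so $\mathcal C\ge\varepsilon\kappa/8$.
3. If $\mu h>\varepsilon p$, then $1-\sqrt\rho\le\mu h/\sqrt\varepsilon$, so $\mathcal C\ge\sqrt\varepsilon\,\kappa/4$.

Suppose none of these cases holds. Then $pA>1/\varepsilon$ and $pLh>64$, so (17) forces $p+q\le16$. Theorem 3 gives divergence on (4) with $\lambda\ge\varepsilon p/h\ge\mu$. This problem lies in $\mathcal P(n,L,\mu)$, which contradicts $\rho<1$.

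**Upper bound.** Prox-SVRG belongs to the family and has cost $\mathcal O(n+\kappa)$ [2]. For the other branch we adapt the half-step idea of [4] to a fixed epoch length. Take $A\le1/12$, $\widetilde x^0=y^1$, and
$$z^s=\tfrac12(y^s+x_m^s),\qquad y^{s+1}=z^s+(1-w)(\widetilde x^s-\widetilde x^{s-1}).$$
This is (3) with $p_2=1/2$ and $q_1=\beta=1-w$.

Within an epoch, let $\bar x_k$ be the deterministic proximal gradient trajectory from $y$. It is self-contracted [22]. Indeed, Lemma 1 with $V_k=0$ shows first that $F(\bar x_k)$ is nonincreasing. With $u=\bar x_m$, it then shows that $\|\bar x_k-\bar x_m\|$ is nonincreasing. Thus $\|\bar x_k-y\|\le2\|\bar x_m-y\|$.

Put $M^2=\max_{k\le m}\mathbb E^s\|x_k-y\|^2$ and $D^2=\mathbb E^s\|x_m-y\|^2$. The proximal map and the full gradient step are nonexpansive, and the noise has mean zero. Therefore
$$\mathbb E^s\|x_k-\bar x_k\|^2\le\eta^2\sum_{j<k}\mathbb E^sV_j\le A^2M^2.$$
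The triangle inequality gives $M\le AM+2(D+AM)$, and hence $M\le3D$. It follows that
$$\tfrac{3\eta}4\mathbb E^sV_k\le\frac{27A^2D^2}{4h}\le\frac{D^2}{8h}.$$

Now average Lemma 1 over $k$, using $F_k(u)\le F(u)$, the convexity of $F$, and the identity
$$\|y-u\|^2-\|x_m-u\|^2=2\big(\|y-u\|^2-\|z^s-u\|^2\big)-\tfrac12\|x_m-y\|^2.$$
This proves (7) with $H=h/2$ and $R_s=\|x_m-y\|^2/(8h)$. Moreover, $\mathbb E^s\|z^s-\widetilde x^s\|^2\le(D/2+M)^2\le49D^2/4$, which proves (8) with $c=98$.

Lemma 2 gives $\rho\le e^{-w/1190}$ for $w=\min\{1/2,\sqrt{\mu h/2}\}$. With $m=n$ and $\eta=1/(12L\sqrt n)$, the cost is $\mathcal O(n+n^{3/4}\sqrt\kappa)$. ∎
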